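# The Limits of Knowledge Transfer in Open ADMM: A Sharp Threshold for Warm-Started Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that joins a learning network can start from its own local optimum or from what its neighbors have already learned. Open ADMM has been analyzed under the first choice, and the second has been proposed as a cheaper substitute. We determine how far this substitution can go for quadratic costs. Let $\tau$ be the weight given to the transferred value, and let at least a fraction $\beta^2$ of the links be old after each event. If $\tau>\beta/(1+\beta)$, then for any prescribed spacing between events, suitably timed arrivals and departures cause exponential divergence on ill-conditioned, strongly convex quadratics with a common minimizer. This holds even if newcomers may use any bounded affine combination of all variables in the network. If $\tau<\beta/(1+\beta)$, newcomers average estimates, and the network size is bounded, then a spacing independent of the costs makes the cumulative squared error at most linear in the number of events. Under full transfer, three agents with random sojourn times can diverge almost surely, and the average and median consensus protocols can diverge for large penalties.

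## I. Introduction

Phones enter a collaborative training task when they are charged, robots return to a fleet after maintenance, and sensors wake up to rejoin an estimation network. Every algorithm for such an "*open*" multi-agent system must say how a newcomer starts. Copying the neighbors is attractive because it needs no local training and does not disturb an agreement already reached.

Deplano, Bastianello, Franceschelli and Johansson [1] introduced Open ADMM, which sets every new variable to a local minimizer. For this rule they state a convergence radius that vanishes when all costs share a fixed minimizer. Since local minimizers are expensive to compute, they also test a "knowledge transfer" rule that averages the neighbors' estimates [1, Sec. IV-B]. It performs almost as well in their experiments, and they propose it as an alternative without analysis.

Newcomers also inherit information in the dual averaging method of [2] and in the recent push-pull method of [3]. The convergence theorem of [3] takes boundedness of the arrival mismatch as an assumption. To our knowledge, neither a counterexample nor a stability threshold is known for warm-started Open ADMM (Table I).

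**Table I. Initialization of newcomers in open networks.**

| Ref. | Algorithm | Newcomers start from | Type of result |
|---|---|---|---|
| [2] | Dual averaging | Shared subgradients | Regret bound |
| [1] | Open ADMM | Local minimizer ($\tau=0$) | Convergence radius |
| [1] | Open ADMM | Neighbors' average ($\tau=1$) | Simulations |
| [3] | Push-pull | A neighbor's estimate | Radius, assuming bounded arrivals |
| **This work** | Open ADMM | Mixture with weight $\tau$ | Threshold $\beta/(1+\beta)$ for quadratics |

The **first contribution** is a lower bound (Theorem 1). Take any connected network and any enlargement of it that leaves one agent's neighborhood unchanged. If $\tau>\beta/(1+\beta)$, alternating between the two graphs makes Open ADMM diverge on suitable planar quadratics. No fixed spacing between events prevents this, and neither does access to the whole network state through bounded affine combinations. Since $\beta/(1+\beta)<1/2$, even meeting the neighbors halfway is unsafe.

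The **second contribution** is the matching positive result for averaging rules, quadratic costs and bounded networks (Theorem 2). Below the threshold, the required spacing is independent of the conditioning, the dimension and the penalty. Above it, a three-agent network can be stabilized by tuning the penalty only at the price of the accelerated rate of ADMM (Corollary 2).

The **third contribution** shows that the instability survives several natural restrictions. For $\tau$ close to one, it occurs almost surely when the sojourn times are independent and uniform (Theorem 3). It occurs in scalar problems that meet every hypothesis placed on the costs and the network in [1, Thm. 2] (Theorem 4). For large penalties, it also affects the average and median protocols of [1] under full transfer (Corollary 3).

The mechanism is parametric resonance. Banman et al. [4] identified this phenomenon in momentum methods driven by periodically shifting data, and Assran and Rabbat [5] showed that Nesterov's method can diverge on finite sums. Those examples switch the cost. ADMM on a fixed graph is nonexpansive around a common minimizer however the costs switch, and here the resonance is driven by the number of links, which acts as a mass.

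The oscillation we excite is a network version of the Douglas–Rachford spiral for two nearly parallel lines [6]. Its analysis uses standard first-order perturbation theory [7]. The random case uses the rotation averaging familiar from the theory of Lyapunov exponents [8].

*Structure of the manuscript:* Section II defines the algorithm and the initialization rules. Section III establishes the threshold. Section IV treats random events and scalar problems, and Section V concludes. Technical lemmas are proved in the Appendix.

## II. Problem of Interest: Open ADMM with Knowledge Transfer

### A. Problem set-up

At time $k$ the agents form a connected undirected graph $\mathcal G_k=(\mathcal V_k,\mathcal E_k)$ with at least two nodes. Each link gives two *arcs* $(i,j),(j,i)\in\mathcal E_k$. Agent $i$ has degree $\eta^i$ and a time-invariant convex cost $f^i$ on $\mathbb R^p$ with minimizer $y^{i,\star}$. The minimizer of $\sum_{i\in\mathcal V_k}f^i$ is $y_k^\star$. All norms are Euclidean.

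Fix a relaxation $\alpha\in(0,1)$ and a penalty $\rho>0$. We work with $z^{ij}=x^{ij}/\rho$, where $x^{ij}\in\mathbb R^p$ are the arc variables of [1]. On a given graph, define
$$
y^i(z)=\arg\min_y\Big\{f^i(y)+\frac{\rho\eta^i}{2}\|y-\bar z^i\|^2\Big\},\qquad \bar z^i=\frac1{\eta^i}\sum_j z^{ij},
$$
$$
(Nz)^{ij}=2y^j(z)-z^{ji},\qquad F=(1-\alpha)I+\alpha N .
$$
The estimates are $y^i_k=y^i(z_k)$. The remaining arcs $\mathcal R_k=\mathcal E_k\cap\mathcal E_{k-1}$ take their values from $Fz_{k-1}$, computed on $\mathcal G_{k-1}$. The new arcs $\mathcal A_k=\mathcal E_k\setminus\mathcal E_{k-1}$ must be initialized.

The network has *dwell time* $T$ if it changes only at event times $0=k_0<k_1<\cdots$ with $k_{m+1}-k_m\ge T$. Agent $i$ *diverges exponentially* if $\limsup_k k^{-1}\log\|y_k^i-y_k^\star\|>0$. This limit superior is its *rate*.

### B. Initialization rules

**Definition 1 (Transfer rule).** A transfer rule with weight $\tau\in[0,1]$ and gain $\Gamma\ge1$ sets each new arc to
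$$
z_k^{ij}=(1-\tau)\,y^{i,\star}+\tau\sum_m c_mw_m,\qquad \sum_m c_m=1,\quad \sum_m|c_m|\le\Gamma .
$$
Here the $w_m$ are all the estimates and arc variables of the network at time $k-1$. The real coefficients $c_m$ may be any functions of the arc, the costs and the execution so far. An *averaging rule* uses only estimates, with $c_m\ge0$.

**Example 1.** The *neighbor rule* takes the plain average of the estimates of those neighbors of $i$ that were already present. For $\tau=0$ it is Algorithm 1 of [1], and for $\tau=1$ it is initialization (c) of [1]. The latter is printed there without the factor $\rho$, which is needed to preserve an existing consensus. The two readings agree at $\rho=1$, a value allowed in all four theorems below.

**Lemma 1.** *If $f^i(y)=\frac12y^\top H^iy$ with $H^i\succeq0$, then $N$ is linear, $\|N\|\le1$, and*
$$
\|Fz\|^2=\|z\|^2-\alpha(1-\alpha)\|(I-N)z\|^2-\frac{4\alpha}\rho\sum_i\langle y^i,H^iy^i\rangle. \tag{1}
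$$
*Moreover, every linear $N$ with $\|N\|\le1$ has the same fixed vectors as $N^\top$, and for $t\ge1$,*
$$
\alpha(1-\alpha)\,t\,\|(I-N)F^{t-1}z\|^2\le\|z\|^2-\|F^tz\|^2. \tag{2}
$$

*Proof:* See Appendix A. ∎

By passing to the limit, $N$ is also linear with $\|N\|\le1$ when some curvatures are infinite, that is, when costs are constrained to subspaces.

## III. The Critical Transfer Weight

### A. A slow oscillation

**Definition 2 (Admissible pair).** Connected graphs $\mathcal G\subsetneq\mathcal G'$ form an admissible pair if some agent $o$ of $\mathcal G$ has the same neighbors in both. If they have $\xi$ and $\xi'$ arcs, their *ratio* is $\beta=\sqrt{\xi/\xi'}$.

**Example 2.** Any newcomer that is not linked to every agent produces an admissible pair. The smallest is the *three-agent pair*: $\mathcal G$ is a single link, and a third agent attaches to one end. Here $\beta=1/\sqrt2$ and $\beta/(1+\beta)=\sqrt2-1$.

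Primes refer to $\mathcal G'$, and states on $\mathcal G$ are extended by zero to $\mathcal G'$. We call the switch to $\mathcal G'$ an arrival and the switch back a departure.

Take $p=2$, with standard basis $e_1,e_2$, and the costs
$$
f^i(y)=\frac\mu2y_1^2+\frac L2y_2^2\quad(i\ne o),\qquad f^o=\text{the same cost rotated by an angle }\theta. \tag{3}
$$
Put $\varepsilon=\max\{\mu/\rho,\rho/L\}$ and assume $\theta,\varepsilon\le1$. Constants $C$ and $O(\cdot)$ may depend on the pair, $\alpha$, $\tau$ and $\Gamma$.

Define two orthonormal states. The state $P$ equals $e_1/\sqrt\xi$ on every arc. The state $Q$ has $Q^{oj}=-Q^{jo}=e_2/\sqrt{2\eta^o}$ for the neighbors $j$ of $o$, and vanishes elsewhere. Thus $P$ is a consensus on a wrong model, while $Q$ is an error in the multipliers of agent $o$. Write
$$
\zeta(z)=(\zeta_1,\zeta_2)=(\langle P,z\rangle,\langle Q,z\rangle),\qquad g=\beta+\tau\,\frac{1-\beta^2}{\beta},
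$$
with $P'$ in place of $P$ on $\mathcal G'$. Note that $g>1$ if and only if $\tau>\beta/(1+\beta)$.

**Lemma 2.** *For the costs (3) and any transfer rule, the following hold.*

*(i) On either graph, $\|N\|\le1$ and $N=N_0+\theta N_1+O(\theta^2+\varepsilon)$, where $N_0,N_1$ are fixed and $\|N_0\|\le1$. The fixed space of $N_0$ is an orthogonal sum $\operatorname{span}\{P,Q\}\oplus\mathcal J$. Its orthogonal projector $\Pi$ satisfies $\Pi N_1\Pi=\nu(PQ^\top-QP^\top)$ with $\nu>0$.*

*(ii) $Q'=Q$, $\ \mathcal J\subseteq\mathcal J'$, and $\Pi'P=\beta P'$.*

*(iii) Suppose that $\|z-\zeta_1P\|\le\delta|\zeta_1|$, with $\delta\le1$, at the step before an arrival. Then the next state $z'$ satisfies $\|z'\|\le C|\zeta_1|$ and $|\langle P',z'\rangle-g\zeta_1|\le C(\delta+\theta+\varepsilon)|\zeta_1|$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Under property (i), with $\Omega=\Pi N_1\Pi$, for all $t\ge1$,*
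$$
\|F^t-e^{t\alpha\theta\Omega}\,\Pi\|\le C\big(\theta+t(\theta^2+\varepsilon)+t^{-1/2}\big).
$$

*Proof:* See Appendix C. ∎

Up to this error, a period without events rotates $\zeta$ by $\alpha\nu\theta$ per step, preserves the component in $\mathcal J$, and erases everything else.

### B. Divergence above the threshold

The newcomers will arrive when the error lies along $P$, where they amplify it. They will leave when it lies along $Q$, where they carry none of it away.

A *cycle* starts at the last step before an arrival. It consists of $t'$ steps on $\mathcal G'$ followed by $t$ steps on $\mathcal G$.

**Lemma 4.** *Assume properties (i)–(iii) and $g>1$. There is $\lambda>1$ such that every sufficiently small $\delta>0$ admits $c_0\in(0,1)$ with the following property. Let $\theta\le c_0$ and $\varepsilon\le c_0\theta$, and let a cycle start from $z\neq0$ with $\|z-\zeta_1P\|\le\delta|\zeta_1|$. Then for some $t,t'\in[1/\theta,C/\theta]$ the final state $z^+$ satisfies*
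$$
|\zeta_1^+|\ge\lambda|\zeta_1|,\qquad \|z^+-\zeta_1^+P\|\le(\delta/\lambda)\,|\zeta_1^+| .
$$

*Proof:* Measure all quantities in units of $|\zeta_1|$. Let $o(1)$ denote terms that vanish with $c_0$, uniformly in $z$ and in the rule.

For times in $[1/\theta,C/\theta]$, the error in Lemma 3 is $o(1)$. For $C$ large enough, these times cover a full turn on either graph, in angular steps of size $o(1)$. We can therefore steer $\zeta$ to any direction, up to $o(1)$.

By (iii), the state after the arrival has bounded norm and $\|\zeta\|\ge g-C\delta-o(1)$. Choose $t'$ so that $\zeta$ is aligned with $Q$ at the departure. Since $Q'=Q$ is supported on $\mathcal G$, the departure preserves $\zeta_2$. Then choose $t$ so that $\zeta$ is aligned with $P$ at the end of the cycle. This gives
$$
z^+=\zeta_1^+P+j^++o(1),\qquad j^+\in\mathcal J,\qquad |\zeta_1^+|\ge g-C\delta-o(1).
$$

It remains to bound $j^+$. Let $j\in\mathcal J$ be a unit vector. Adding or deleting arcs outside $\mathcal G$ does not change $\langle j,\cdot\rangle$. The single application of $F$ at the arrival changes it by $o(1)$, because $N_0^\top j=j$. Each of the two long phases changes it by $o(1)$, by Lemma 3 and $\mathcal J\subseteq\mathcal J'$. Hence $\|j^+\|\le\delta+o(1)$.

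Choose $\lambda>1$ with $\lambda^2<g$, and then $\delta$ with $g-C\delta>\lambda^2$. For small $c_0$ we obtain $|\zeta_1^+|\ge\lambda^2$ and $\|z^+-\zeta_1^+P\|\le\lambda\delta$. Both claims follow. ∎

**Theorem 1.** *Fix $\alpha$, $\Gamma$, an admissible pair with ratio $\beta$, and a weight*
$$
\tau>\frac{\beta}{1+\beta}.
$$
*There is $c>0$ such that the following holds whenever $T\ge1$ and $\max\{\mu/\rho,\rho/L\}\le c/T$. For the costs (3) with a suitable $\theta$, every transfer rule with weight $\tau$ and gain $\Gamma$ admits an alternation between $\mathcal G$ and $\mathcal G'$, with dwell time $T$, along which every agent of $\mathcal G$ diverges at rate at least $c/T$ from the state $z_0^{ij}=e_1$.*

*Proof:* Take $\theta=c_0/T$ and $c\le c_0^2$, so that Lemma 4 applies and $1/\theta\ge T$.

The initial state is a multiple of $P$. Wait on $\mathcal G$ for a time in $[1/\theta,C/\theta]$ at which $\zeta$ is again aligned with $P$. By Lemma 3, the hypothesis of Lemma 4 then holds if $c_0$ is small.

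Now apply Lemma 4 repeatedly. Each cycle lasts $O(T)$ steps and multiplies $|\zeta_1|$ by at least $\lambda$. At the start of each cycle, every estimate equals $\zeta_1\big(e_1/\sqrt\xi+O(\delta+\theta+\varepsilon)\big)$, while $y_k^\star=0$. Taking $\delta$, $c_0$ and then $c$ small enough proves the claim. ∎

### C. Stability below the threshold

**Assumption 1.** There are $n$, $\beta\in(0,1)$, $0<\mu\le L<\infty$ and $\omega\ge0$ such that, at all times:

- $|\mathcal V_k|\le n$ and $|\mathcal R_k|\ge\beta^2|\mathcal E_k|$;
- every cost is quadratic, with Hessian $\mu I\preceq H^i\preceq LI$;
- every local minimizer lies within $\omega$ of a common point, taken as the origin.

An event may combine arrivals, departures and link changes. Put
$$
M=n^{3/2},\qquad q=\frac{\tau}{(1-\tau)\beta},
$$
so that $q<1$ if and only if $\tau<\beta/(1+\beta)$. We measure disagreement by the seminorm
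$$
\Delta(z)=\min_{v\in\mathbb R^p}\Big(\sum_{(i,j)}\|s^{ij}-v\|^2\Big)^{1/2},\qquad s^{ij}=\frac{z^{ij}+z^{ji}}2 .
$$

The next lemma says that nearly all of $\Delta^2$ is dissipated within a time that does not depend on the costs. The one after it says that the new arcs bring in at most about $q^2\Delta^2$.

**Lemma 5.** *Take the costs of Lemma 1 on a connected graph with at most $n$ agents. If $\ell>0$ and $\alpha(1-\alpha)t\ge\ell(\ell+1)$, then*
$$
\Delta(z)^2\le(1+M/\ell)^2\big(\|z\|^2-\|F^tz\|^2\big).
$$

**Lemma 6.** *Under Assumption 1, an averaging rule with $q<1$ satisfies*
$$
\|z_k|_{\mathcal A_k}\|\le q\,\Delta(z_k)+4M\|z_{k-1}-Nz_{k-1}\|+2n\omega .
$$

*Proof of Lemmas 5 and 6:* See Appendix D. ∎

**Theorem 2.** *Under Assumption 1, consider an averaging rule with $\tau<\beta/(1+\beta)$ and a dwell time*
$$
T\ge\frac{200\,n^3}{\alpha(1-\alpha)(1-q)^2}.
$$
*There is $K$, depending only on $n,p,\mu,L,\rho,\alpha,q$, such that for every $z_0$ and every $m$,*
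$$
\sum_{k<k_{m+1}}\ \sum_{i\in\mathcal V_k}\|y_k^i-y_k^\star\|^2\le K\big(\|z_0\|^2+(m+1)\,\omega^2\big).
$$
*In particular, the estimates converge to the optimum if the costs have a common minimizer.*

*Proof:* The constant $K$ may change from line to line.

*Step 1: between events.* Consider the period $k_m\le k<k_{m+1}$, of length $t$, with optimum $y^\star$. The gradients $\nabla f^i(y^\star)$ sum to zero. Routing them along a spanning tree gives $a^{ij}=-a^{ji}$ with $\sum_ja^{ij}=\nabla f^i(y^\star)/\rho$. Then $\hat z^{ij}=y^\star+a^{ij}$ is a fixed point whose estimates all equal $y^\star$. It satisfies $\Delta(\hat z)=0$ and $\|\hat z\|\le K\omega$.

The error $e=z_{k_m}-\hat z$ evolves by the linear operator of Lemma 1, which we denote by $F$ in this proof. Set
$$
D_m=\|e\|^2-\|F^te\|^2,\qquad z_m^-=\hat z+F^te .
$$

By (1), $\|Fw\|=\|w\|$ forces $y(w)=0$ and $Nw=w$. This means that $w$ is antisymmetric with all $\bar w^i=0$. Conversely, such states are fixed, and they form a subspace that does not depend on the Hessians. Its orthogonal complement is invariant. By compactness, $F$ contracts that complement by a factor smaller than one, uniformly over the allowed graphs and Hessians. Hence $\|e-F^te\|\le K\sqrt{D_m}$, and
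$$
\|z_{k_m}\|^2-\|z_m^-\|^2=D_m+2\langle\hat z,e-F^te\rangle\ge D_m-K\omega\sqrt{D_m}. \tag{4}
$$

*Step 2: at an event.* Take $\ell=10M/(1-q)$, so that $\alpha(1-\alpha)T\ge\ell(\ell+1)$. Lemma 5 gives $\Delta(z_{k_m})\le(1+M/\ell)\sqrt{D_m}$. For $m\ge1$, inequality (2) bounds the residual at time $k_m-1$ by $\sqrt{D_{m-1}}/\ell$. By Lemma 6, the new arcs have norm at most
$$
a_1\sqrt{D_m}+a_2\sqrt{D_{m-1}}+2n\omega,\qquad a_1=q(1+M/\ell),\quad a_2=4M/\ell .
$$
Here $a_1+a_2\le(1+q)/2<1$. Deleting arcs cannot increase the norm, so convexity of the square yields
$$
\|z_{k_m}\|^2\le\|z_{m-1}^-\|^2+a_1D_m+a_2D_{m-1}+K\omega^2. \tag{5}
$$

*Step 3: summation.* Adding (4) and (5) over all periods up to $m$ gives
$$
\frac{1-q}2\sum_{l\le m}D_l\le\|z_0\|^2+K\omega\sum_{l\le m}\sqrt{D_l}+Km\omega^2 .
$$
By Young's inequality, $\sum_{l\le m}D_l\le K(\|z_0\|^2+(m+1)\omega^2)$. By (1), the squared estimation errors in period $l$ sum to at most $\rho D_l/(4\alpha\mu)$. ∎

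### D. Consequences

**Corollary 1 (Exact threshold).** *Let $\beta^2=m/m'$ with integers $1\le m<m'<n$, and fix an averaging rule. Consider the networks of Assumption 1 and all strongly convex quadratic costs with a common minimizer. A dwell time that guarantees convergence for all $p$, $\mu$ and $L$ exists if $\tau<\beta/(1+\beta)$, and does not exist if $\tau>\beta/(1+\beta)$.*

*Proof:* The first claim is Theorem 2. For the second, apply Theorem 1 to a path with $m$ links that is extended at one end to $m'$ links. ∎

One might try to escape Theorem 1 by retuning $\rho$. Let $\kappa=L/\mu$. On a single link, the classical choice $\rho=\sqrt{\mu L}$ gives the contraction factor $1-2\alpha/(\sqrt\kappa+1)$ (cf. [9]). Theorem 2 permits this choice. Above the threshold, it requires a dwell time of order at least $\sqrt\kappa$, and the stable alternatives are slow.

**Corollary 2 (Loss of acceleration).** *Take the three-agent pair and a transfer rule with $\tau>\sqrt2-1$. Suppose that $\rho$ keeps the estimates bounded for all planar quadratics with curvatures in $[\mu,L]$, all initial states, and all alternations with dwell time $T$. Then for some such costs, the closed iteration on $\mathcal G$ has an eigenvalue in $[1-2T/(c\kappa),\,1)$, with $c$ as in Theorem 1.*

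*Proof:* Theorem 1 forces $\rho/L>c/T$ or $\mu/\rho>c/T$. In the first case $\mu/\rho<T/(c\kappa)$, and for $H^i=\mu I$ the symmetric states have eigenvalue $1-2\alpha\mu/(\rho+\mu)$. In the second case $\rho/L<T/(c\kappa)$, and for $H^i=LI$ the antisymmetric states have eigenvalue $1-2\alpha\rho/(\rho+L)$. ∎

## IV. Applications to Random Networks and Consensus

### A. Random arrivals and departures

The events in Theorem 1 are timed against the state. For weights close to one, no timing is needed.

**Theorem 3.** *Fix $\alpha$, $\rho$, $\Gamma$, an admissible pair with ratio $\beta$, and a weight*
$$
\tau>\frac{\beta(3+\beta)}{(1+\beta)^2},
$$
*a condition that always holds for $\tau=1$. Let the network alternate between $\mathcal G$ and $\mathcal G'$, with sojourn times independent and uniform on $\{T,\dots,2T\}$. Take the costs (3) with $\theta=T^{-2/3}$ and $\mu=\rho\theta^2$. Take $L=\rho/\theta^2$ if $\mathcal G$ is a single link, and $L=\infty$ (each cost constrained to a line) otherwise.*

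*For all sufficiently large $T$ and every transfer rule with weight $\tau$ and gain $\Gamma$, every agent of $\mathcal G$ diverges exponentially, almost surely, from $z_0^{ij}=e_1$.*

For the three-agent pair the condition is $\tau>7\sqrt2-9\approx0.90$.

*Proof:* The condition on $\tau$ is equivalent to $(1+g)(1+\beta)>4$, and so implies $g>1$. Below, $o(1)$ refers to $T\to\infty$ and is uniform over the sojourn times. The error in Lemma 3 is $O(T^{-1/3})$ for $T/2\le t\le2T$.

*Step 1: the state stays orthogonal to $\mathcal J$.* We use the description of $\mathcal J$ in Appendix B. For a single link, $\mathcal J=\{0\}$. If $L=\infty$, each $j\in\mathcal J$ has $\bar j^o=0$ and $\bar j^i\perp e_1$ for all $i$. Thus $y(j)=0$ and $Nj=j$ on both graphs. By Lemma 1, $\langle j,z_k\rangle$ keeps its initial value, which is zero.

*Step 2: reduction to the plane.* Let $\zeta^{(m)}=\zeta(z_{k_m})$. We claim that $\|z_{k_m}\|\le C\|\zeta^{(m)}\|$ and
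$$
\zeta^{(m+1)}=\operatorname{diag}(b,1)\,R_m\zeta^{(m)}+o(1)\|\zeta^{(m)}\|. \tag{6}
$$
Here $R_m$ is the rotation of Lemma 3 over the sojourn, $b=g$ at an arrival, and $b=\beta$ at a departure.

We argue by induction. By Lemma 3 and Step 1, the state before an arrival is $\zeta_1P+\zeta_2Q+o(1)\|\zeta\|$. All estimates and arc variables then have first coordinate $\zeta_1/\sqrt\xi+o(1)\|\zeta\|$. The new arcs therefore have first coordinate $\tau\zeta_1/\sqrt\xi+o(1)\|\zeta\|$, and their second coordinates do not affect $\zeta$. This gives (6). It also bounds the new state by $C_1\|\zeta^{(m+1)}\|$, where $C_1$ depends only on the pair and on $\Gamma$.

At the next departure, (6) follows from Lemma 3, $\Pi'P=\beta P'$ and $Q'=Q$. The norm of the state has not increased since the arrival, so the norm bound holds with constant $2C_1/\beta$. For large $T$ the induction closes.

*Step 3: averaging over the phase.* Let $\phi_m$ be the argument of $R_m\zeta^{(m)}$. By (6),
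$$
\log\|\zeta^{(m+1)}\|-\log\|\zeta^{(m)}\|=h_b(\phi_m)+o(1),\qquad h_b(\phi)=\log|b\cos\phi+\mathrm i\sin\phi| .
$$
Given the past, $\phi_m$ is uniform on an arithmetic progression with step $\alpha\nu\theta\to0$ and total length $\alpha\nu\theta T\to\infty$. Since $h_b$ is smooth and periodic, the conditional mean of $h_b(\phi_m)$ is, up to $o(1)$,
$$
\frac1{2\pi}\int_0^{2\pi}\log\Big|\frac{b+1}2+\frac{b-1}2e^{-2\mathrm i\phi}\Big|\,d\phi=\log\frac{1+b}2 .
$$
The strong law for bounded martingale differences now gives, almost surely,
$$
\liminf_m\frac1m\log\|\zeta^{(m)}\|\ge\frac12\log\frac{(1+g)(1+\beta)}4-o(1)>0 .
$$

Finally, $\zeta$ passes within an angle $o(1)$ of the $P$ axis during the second half of each sojourn on $\mathcal G$. At that time every estimate has norm at least $\|\zeta^{(m)}\|/(2\sqrt\xi)$. Sojourns last at most $2T$ steps, so the divergence is exponential in $k$. ∎

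### B. Scalar problems and consensus algorithms

Theorem 2 of [1] makes three assumptions beyond connectivity.

- The costs are proper, lower semicontinuous and convex. The optimum moves by at most $\sigma$ per step and lies within $\omega$ of every local minimizer.
- Each closed iteration contracts the distance to its fixed set by a factor $\gamma<1$.
- Departures are slow: $|\mathcal E_k|\ge\beta_D^2|\mathcal E_{k-1}|$ for some $\beta_D\in(\gamma,1)$.

The examples above need not satisfy the last condition. The next one does.

**Theorem 4.** *Fix $\alpha$, $\rho$, $T$, and the neighbor rule with $\tau>\sqrt2-1$. There is a scalar problem satisfying all of these assumptions with $\sigma=\omega=0$, in which a single agent joins and leaves with dwell time $T$, and a permanent agent diverges exponentially from some initial state.*

*Proof:* Let $\mathcal G$ consist of a hub $h$ linked to an agent $o$ and to $d$ leaves. In $\mathcal G'$, a visitor $u$ is linked to all $d$ leaves. Let $f^o$ be the indicator of $\{0\}$, so that $y^o=0$. Let all other costs be $\mu y^2/2$, where $\theta=d^{-1/2}$ and $\mu=\rho\theta^2$.

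The algorithm preserves symmetry among the leaves. Writing $l$ for any leaf, the symmetric states have orthonormal coordinates $z^{ho}$, $z^{oh}$, and $Z=\sqrt d\,z$ on the arc types $hl,lh$ and, in $\mathcal G'$, $lu,ul$. Put $Y=\sqrt d\,y$. Up to $O(\theta^2)\|z\|$, with constants independent of $d$,
$$
Y^h=Z^{hl}+\theta z^{ho},\qquad Y^u=Z^{ul},\qquad
Y^l=\begin{cases}Z^{lh}&\text{on }\mathcal G,\\ (Z^{lh}+Z^{lu})/2&\text{on }\mathcal G'.\end{cases}
$$

Hence $N=N_0+\theta N_1+O(\theta^2)$. The map $N_0$ sends $(z^{ho},z^{oh})$ to $(-z^{oh},-z^{ho})$. On $Z$ it acts as the zero-cost operator of the path $h$–$l$, or of $h$–$l$–$u$. The only nonzero components of $N_1z$ are $(N_1z)^{oh}=2Z^{hl}$ and $(N_1z)^{lh}=2z^{ho}$.

The fixed space of $N_0$ is spanned by two unit vectors. The vector $P$ has $Z\equiv1/\sqrt\xi$, where $\xi=2$ on $\mathcal G$ and $\xi=4$ on $\mathcal G'$. The vector $Q$ has $(z^{ho},z^{oh})=(1,-1)/\sqrt2$. Their other coordinates vanish. Direct substitution gives
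$$
\Pi N_1\Pi=\sqrt{2/\xi}\,(PQ^\top-QP^\top).
$$
An arrival sets $Z^{ul}=\tau Y^l$ and $Z^{lu}=\tau Y^h$.

Properties (i)–(iii) of Lemma 2 therefore hold with $\mathcal J=\{0\}$, $\varepsilon=\theta^2$ and $\beta=1/\sqrt2$, so that $g=(1+\tau)/\sqrt2>1$. For large $d$, Lemma 4 and the proof of Theorem 1 show that $h$ diverges exponentially from $z_0=P$, with dwell time $T$.

Now fix $d$ and attach $B$ further permanent leaves to $o$, each with cost $\mu y^2/2$. Since $y^o\equiv0$, each of these links is an independent block of $F$, and the divergence is unaffected. By (2) with $t=1$ and compactness, every block strictly contracts the distance to its fixed space. Only three distinct blocks occur, so $\gamma<1$ does not depend on $B$. The ratio of arc counts at a departure is $(B+1+d)/(B+1+2d)$, which exceeds $\gamma^2$ for large $B$. ∎

The average and median protocols of [1] use the costs $\frac12(y-u^i)^2$ and $|y-u^i|$, where $u^i$ is the signal of agent $i$.

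**Corollary 3.** *Fix $\alpha$ and $T$, and use the neighbor rule with $\tau=1$. For each of these two protocols and every sufficiently large $\rho$, there is a bounded network with dwell time $T$ in which an agent diverges exponentially from $z_0^{ij}=u^i$. The signals are constant and lie in $\{-1,0,1\}$, and their average and median are always zero.*

*Proof:* Join two copies of the star above at $o$, with $B=0$, and let their visitors move together. Give the two copies the signals $+1$ and $-1$, and give $o$ the signal $0$. The state changes sign when the copies are exchanged, so $y^o\equiv0$.

For both costs, $|y^i-\bar z^i|\le(1+|\bar z^i|)/\rho$. The positive copy is thus a perturbation of the system in Theorem 4 with $\mu=0$, to which the same expansion applies. Its initial state is within distance $1$ of $\sqrt{2d}\,P$.

Fix $d$ large. Choose the initial wait and each cycle as for the unperturbed system started from the current state. These periods have bounded length, so each adds an error of at most $C_d(1+\|z\|)/\rho$, where $z$ is the state at its start. For large $\rho$ and $|\zeta_1|\ge1$, the slack in Lemma 4 absorbs this error. Its hypothesis is then preserved, and $|\zeta_1|$ grows by at least $\sqrt\lambda$ per cycle. ∎

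For the median, rescaling shows that any $\rho$ will do if the signals are large enough.

## V. Conclusions

The guarantees stated for Open ADMM cannot be extended to its knowledge transfer variant. For quadratic costs on bounded networks, a cost-independent dwell time protects averaging rules with weight below $\beta/(1+\beta)$. It protects no transfer rule with a larger weight. The examples are ill-conditioned or have a bottleneck, so they do not conflict with the experiments in [1].

Three questions remain open: the behavior exactly at the threshold, the threshold for general convex costs (which cannot be larger), and almost sure divergence under Poisson arrivals and departures.

## Appendix: Proofs of Lemmas 1–3, 5 and 6

### A. Proof of Lemma 1

Optimality of $y^i$ gives $\sum_j(z^{ij}-y^i)=H^iy^i/\rho$. Hence $y^i$ is linear in $z$, and
$$
\|Nz\|^2=\sum_{(i,j)}\|2y^i-z^{ij}\|^2=\|z\|^2-\frac4\rho\sum_i\langle y^i,H^iy^i\rangle .
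$$
Equation (1) follows from the identity
$$
\|Fz\|^2=(1-\alpha)\|z\|^2+\alpha\|Nz\|^2-\alpha(1-\alpha)\|z-Nz\|^2 .
$$
For (2), sum this identity along the orbit and note that $\|(I-N)F^sz\|=\|F^s(I-N)z\|$ is nonincreasing in $s$.

Finally, if $Nw=w$, then $\|N^\top w-w\|^2=\|N^\top w\|^2-\|w\|^2\le0$. The converse is symmetric. ∎

### B. Proof of Lemma 2

*(i)* We have $y^i=J^i\bar z^i$ with $J^i=(I+H^i/(\rho\eta^i))^{-1}$. Setting $S=e_1e_2^\top+e_2e_1^\top$,
$$
J^i=e_1e_1^\top+O(\varepsilon)\quad(i\ne o),\qquad J^o=e_1e_1^\top+\theta S+O(\theta^2+\varepsilon).
$$
The expansion thus holds with $(N_0z)^{ij}=2e_1e_1^\top\bar z^j-z^{ji}$ and $(N_1z)^{io}=2S\bar z^o$, all other components of $N_1z$ being zero. The map $N_0$ is an orthogonal reflection followed by a permutation, so $\|N_0\|=1$.

The equation $N_0z=z$ reads $z^{ij}+z^{ji}=2e_1e_1^\top\bar z^j$ on every arc. By connectivity, its solutions are
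$$
z^{ij}=ve_1+a^{ij},\qquad v\in\mathbb R,\quad a^{ij}=-a^{ji},\quad \sum_ja_1^{ij}=0\ \text{ for all }i .
$$
These include $P$ and $Q$. For such a state, put $h=\sum_ja_2^{oj}/\eta^o$. Then
$$
\bar z^o=(v,h),\qquad \sum_iz^{io}=\eta^o(v,-h),\qquad \zeta(z)=\big(\sqrt\xi\,v,\ \sqrt{2\eta^o}\,h\big).
$$
For two fixed states $z$ and $\tilde z$, it follows that $\langle\tilde z,N_1z\rangle=2\eta^o(\tilde vh-\tilde hv)$. This is the claimed formula with $\nu=\sqrt{2\eta^o/\xi}$.

*(ii)* The space $\mathcal J$ consists of the antisymmetric states with $\sum_ja_1^{ij}=0$ for all $i$ and $\sum_ja_2^{oj}=0$. Extension by zero preserves these conditions, so $\mathcal J\subseteq\mathcal J'$. We have $Q'=Q$ because $o$ has no new link. The state $P$ is symmetric, hence orthogonal to $Q$ and $\mathcal J'$, and $\langle P,P'\rangle=\beta$.

*(iii)* Every arc variable and every estimate is within $C(\delta+\theta+\varepsilon)|\zeta_1|$ of $\zeta_1e_1/\sqrt\xi$, and all local minimizers are zero. Up to an error of the same order, $z'$ therefore equals $\zeta_1e_1/\sqrt\xi$ on old arcs and $\tau\zeta_1e_1/\sqrt\xi$ on new arcs. The inner product of this state with $P'$ is
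$$
\zeta_1\,\frac{\xi+\tau(\xi'-\xi)}{\sqrt{\xi\xi'}}=g\,\zeta_1 .\qquad∎
$$

### C. Proof of Lemma 3

By Lemma 1, the range of $I-N_0$ is $\ker\Pi$. Choose a linear map $W$ with $(I-N_0)W=I-\Pi$, and set $E=\Pi+\theta WN_1\Pi$. Then
$$
(N-I)E=\theta N_1\Pi-\theta(I-\Pi)N_1\Pi+O(\theta^2+\varepsilon)=\theta\Omega+O(\theta^2+\varepsilon).
$$
Hence $FE=Ee^{\alpha\theta\Omega}+O(\theta^2+\varepsilon)$. Since $\|F\|\le1$ and $e^{\alpha\theta\Omega}$ is orthogonal, telescoping gives
$$
F^tE=Ee^{t\alpha\theta\Omega}+O\big(t(\theta^2+\varepsilon)\big).
$$
Replacing $E$ by $\Pi$, which commutes with $\Omega$, costs $O(\theta)$.

On the complement, $I-\Pi=(I-N)W+O(\theta+\varepsilon)$, and (2) gives $\|F^t(I-N)\|=O(t^{-1/2})$. Adding the estimates for $F^t\Pi$ and $F^t(I-\Pi)$ proves the lemma. ∎

### D. Proofs of Lemmas 5 and 6

For any costs and any state, $(Nz-z)^{ij}=2(y^j-s^{ij})$. Let $r=\|z-Nz\|$ and let $v$ be the estimate of any one agent. Along a shortest path, each $y^i-v$ and each $s^{ij}-v$ is a signed sum of at most $2n$ distinct terms of the form $y^j-s^{ij}$. By Cauchy–Schwarz,
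$$
\|y^i-v\|\le\sqrt n\,r,\qquad \|s^{ij}-v\|\le\sqrt n\,r. \tag{7}
$$
There are at most $n^2$ arcs, so $\Delta(z)\le M\|z-Nz\|$. Also $\Delta(z)\le\|z\|$.

*Lemma 5.* Since $\langle w,(I-N)w\rangle\ge0$ for all $w$, we can write $z=w+\ell(I-N)w$. Then $\|z\|^2\ge\|w\|^2+\|z-w\|^2$, and
$$
\Delta(z)\le\|z-w\|+M\|(I-N)w\|=(1+M/\ell)\|z-w\| .
$$
It therefore suffices to show that $\|F^tz\|\le\|w\|$.

We have $F^tz=\pi(N)w$ for the polynomial $\pi(\lambda)=(1-\alpha+\alpha\lambda)^t(1+\ell-\ell\lambda)$. For $|\lambda|=1$ and $u=|1-\lambda|^2$,
$$
|\pi(\lambda)|^2=\big(1-\alpha(1-\alpha)u\big)^t\big(1+\ell(\ell+1)u\big)\le e^{(\ell(\ell+1)-\alpha(1-\alpha)t)u}\le1 .
$$
Von Neumann's inequality [10] states that $\|\pi(N)\|\le\max_{|\lambda|=1}|\pi(\lambda)|$ for every polynomial $\pi$ and every Hilbert space operator with $\|N\|\le1$. Hence $\|\pi(N)\|\le1$. ∎

*Lemma 6.* Apply (7) at time $k-1$. On a remaining link, the new symmetric part is $(1-2\alpha)s^{ij}+\alpha(y^i+y^j)$, which is within $3\sqrt n\,r$ of $v$. Each new arc is within $\sqrt n\,r+\omega$ of $\tau v$. With $V=\sqrt{|\mathcal A_k|}\,\|v\|$, this gives
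$$
\|z_k|_{\mathcal A_k}\|\le\tau V+Mr+n\omega .
$$

Let $\tilde z$ equal $v$ on $\mathcal R_k$ and $\tau v$ on $\mathcal A_k$. Then
$$
(1-\tau)\beta V\le(1-\tau)V\sqrt{|\mathcal R_k|/|\mathcal E_k|}=\Delta(\tilde z)\le\Delta(z_k)+3Mr+n\omega .
$$
Since $\tau V=q(1-\tau)\beta V$ and $q<1$, the two inequalities combine to prove the lemma. ∎
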